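# Online Multi-Kernel Learning with Kernel Deletion: A Sharp Threshold at $T=N^{2^M-1}$ for High-Probability Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multi-kernel learning methods save time by evaluating a few kernels per round, but they keep the models of all $N$ kernels. This paper asks when pruned kernels can be deleted. At most $M$ kernels are resident at a time, and a kernel that returns has no access to earlier inputs. We consider convex Lipschitz losses, unit RKHS balls, an oblivious adversary, $T\ge N$ rounds, and regret bounds that hold with probability $1-T^{-4}$. Even without deletion, regret of order $\sqrt{NT/M}$ is unavoidable. For $2\le M<N$, we show that this rate is attained up to logarithmic factors whenever $T\le N^{2^M-1}$. For longer horizons, every learner loses a further power of $T/N^{2^M-1}$, up to logarithmic factors. Thus two resident kernels suffice up to $T=N^3$, three up to $N^7$, and four up to $N^{15}$. Beyond the threshold we do not determine the exact rate, but our algorithm with one extra slot matches the best possible learner up to logarithmic factors.

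## 1. Introduction

Multi-kernel learning (MKL) replaces the choice of one kernel by a dictionary of $N$ candidates. Raker (Shen et al., 2019) runs a random-feature learner (Rahimi & Recht, 2007) for every candidate. OMKL-GF (Ghari & Shen, 2020) uses a feedback graph to evaluate and update only a subset. However, a pruned kernel keeps its parameters, so storage still grows as $N$ full models.

Deleting a pruned model creates a conflict. A kernel with a small advantage shows it only after a long uninterrupted run. Meanwhile, an absent kernel may develop a large advantage, which must be noticed quickly. The present paper determines when $M$ slots can serve all these time scales at no cost in regret.

**Related works.** For fixed experts with $M$ queries per round, the minimax regret is $\tilde\Theta(\sqrt{NT/M})$ (Seldin et al., 2014). For kernels with all models stored, Li & Liao (2022) obtain expected regret $\tilde O(\sqrt{NT})$. The restriction to a few live models without persistence is due to Wu et al. (2021), who analyze a champion–challenger scheme on i.i.d. data. Memory-bounded algorithms reach $\tilde O(\sqrt{NT})$ regret with polylogarithmic memory (Peng & Rubinstein, 2023; Braverman et al., 2026), and Asi et al. (2026) limit the number of distinct experts followed. In these three works an expert does not need retraining when it returns.

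Several of our tools are borrowed.

- Gains over a sampled baseline pay for later losses in Saad & Blanchard (2023) and Asi et al. (2026).
- Dyadic restarts follow Daniely et al. (2015), and our grid of scales is that of batched bandits (Perchet et al., 2016).
- The safe combiner follows Even-Dar et al. (2008) and Sani et al. (2014). Lazy resampling is in the spirit of Geulen et al. (2010).
- The estimator is a multilevel Monte Carlo estimator (Giles, 2008), applied to a tree analogue of truncated variation (Łochowski, 2013).
- The lower bound uses cluster kernels as in Cesa-Bianchi et al. (2015) and the multi-scale noise of Dekel et al. (2014).

**Contributions.** Let $\beta_M=2^{M-1}/(2^M-1)$. Under the assumptions in the abstract, we prove the following.

1. For $M\ge2$, a new algorithm, OMKL-RS, has regret $\tilde O(\sqrt{NT/M}+T^{\beta_M})$.
2. For $M<N$ and $T\ge N^{2^M-1}$, every learner has regret $\tilde\Omega((T\sqrt N)^{\beta_{M+1}})$. This holds for a fixed dictionary of shift-invariant kernels and does not restrict the learner's computation.
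3. Both bounds meet $\sqrt{NT}$ at the same point, $T=N^{2^M-1}$. For $N=T^a$ with $0<a<1$, the number of resident kernels needed for regret $\tilde O(\sqrt{NT})$ is therefore exactly $\lceil\log_2(1+1/a)\rceil$.

## 2. Problem Statement

Let $\kappa_1,\dots,\kappa_N$ be kernels, and let $\mathcal F_n$ be the unit ball of the RKHS of $\kappa_n$. Round $t$ has three steps.

1. The learner chooses a set $S_t$ of at most $M$ *resident* kernels.
2. For each $n\in S_t$, it observes $\kappa_n(x_s,x_t)$ for all $s\le t$ such that $n$ was resident on every round $s,\dots,t$.
3. It predicts $\hat y_t\in[-1,1]$ and then observes the loss function $\mathcal L_t$.

The learner has no other access to the inputs, but it may remember everything it has observed. A *run* of a kernel is a maximal interval on which it is resident. The regret is

$$\mathrm{Reg}=\sum_{t=1}^T\mathcal L_t(\hat y_t)-\min_n\min_{f\in\mathcal F_n}\sum_{t=1}^T\mathcal L_t(f(x_t)).$$

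We assume:

**(a1)** Each $\mathcal L_t$ is convex and 1-Lipschitz on $[-1,1]$.

**(a2)** $\kappa_n(x,x)\le1$ for all $n$ and $x$.

**(a3)** The sequence $(x_t,\mathcal L_t)$ is fixed before the game.

Let $\mathcal R(N,M,T)$ be the infimum of all $R$ such that, for every dictionary, some learner has $\Pr(\mathrm{Reg}>R)\le T^{-4}$ on every sequence. Throughout, $N\le T$, the horizon $T$ exceeds an absolute constant, and $\Lambda=20\ln T$. The letters $c$ and $C$ denote positive absolute constants.

## 3. Online MKL with Resident Sets

OMKL-RS runs in phases. One slot holds a *champion*. The other slots estimate how much each kernel could improve on the champion, and one of them usually holds a *challenger* that collects this improvement. In this section and Appendices A and B, we subtract constants so that $\mathcal L_t(0)=0$.

### 3.1. Scales and blocks

Set

$$m=\min\{M-1,\lceil\log_2\log_2T\rceil\},\qquad q=\lfloor (M-1)/m\rfloor,$$

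$$\chi=T^{1/(2-2^{-m})},\qquad R_0=\chi+\sqrt{NT/q}.$$

For $1\le k\le m$, let $L_k$ be the largest power of two not exceeding $\min\{\chi^{2-2^{1-k}},qT/N\}$. Discard repeated values and relabel them as $L_1<\dots<L_m=L$, leaving $q$ and $\chi$ unchanged. Let $\mathcal J_k$ contain the powers of two in $(L_{k-1},L_k]$, with $L_0=0$. Then

$$L_k/\sqrt\ell\le\sqrt2\,\chi\quad(\ell\in\mathcal J_k),\qquad \sqrt L\le (N/q)\sqrt L\le R_0,\qquad T/\sqrt L\le2R_0. \tag{1}$$

Time is counted from the start of the current phase. A *block* is an interval $(j\ell,(j+1)\ell]$, where $\ell\le L$ is a power of two. The halves of a block $b$ are its children $b',b''$. For a single round, all terms involving children are omitted. Put $\tau(b)=\Lambda\sqrt{|b|}$ and $\tau_*=\Lambda\sqrt L$.

### 3.2. Gradient descent with rollback

The learner $P_{n,B}$ runs projected online gradient descent over $\mathcal F_n$ on block $B$, starting from zero with step size $|B|^{-1/2}$. It assigns a *certified loss* $v(b)$ to each block $b\subseteq B$, and we write $u_n(B)=v(B)$.

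For a single round, $v$ is the actual loss. When a longer block $b$ ends, set $v(b)=v(b')+v(b'')$, with one exception. If $b\ne B$ and this sum is below $u_n(b)-\sqrt{|b|}$, set $v(b)=u_n(b)-\sqrt{|b|}$ and restore the iterate held at the start of $b$. Blocks ending together are processed from shortest to longest.

Define

$$A_n(b)=\min\{u_n(b)+\tau(b),\ A_n(b')+A_n(b'')\},\qquad a_n(b)=A_n(b)-A_n(b')-A_n(b'').$$

For a single round, this means $a_n(b)=A_n(b)=u_n(b)+\tau(b)$.

### 3.3. Comparing two kernels

For an ordered pair $(i,n)$, define recursively

$$e(b)=a_i(b)-a_n(b)+d(b')+d(b''),$$

$$d(b)=\operatorname{clip}_{[-2\tau(b),\,2\tau(b)]}e(b),\qquad g_{i,n}(b)=(e(b)-2\tau(b))_+ .$$

Swapping $i$ and $n$ negates $e$ and $d$. Hence $e=d+g_{i,n}-g_{n,i}$. With $G_{i,n}(b)=\sum_{h\subseteq b}g_{i,n}(h)$, telescoping gives

$$A_i(b)-A_n(b)=G_{i,n}(b)-G_{n,i}(b)+d(b). \tag{2}$$

These quantities are deterministic given the start of the phase. They can be computed whenever both kernels are resident throughout $b$. The point of (2) is that it splits a signed comparison into two nonnegative sums, each of which can be estimated to multiplicative accuracy.

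### 3.4. Combining predictions

For two prediction streams $z,z'$ on block $b$, the stream $\mathrm{Safe}(z,z')$ predicts $(z_t+\nu_tz'_t)/(1+\nu_t)$. Its weight starts at $T^{-3}$ and is updated by

$$\nu_{t+1}=\nu_t\Big(1+\frac{\mathcal L_t(z_t)-\mathcal L_t(z_t')}{4\sqrt{|b|}}\Big).$$

Let $I$ be the champion and $J$ the challenger at the start of $b$. For a stream $z$, define

$$\mathcal C(b,z)=\mathrm{Safe}\Big(\mathrm{Safe}\big(\mathcal D(b,z),\mathcal D(b,P_{I,b})\big),\ \mathcal D(b,P_{J,b})\Big).$$

Here $\mathcal D(b,z)$ concatenates $\mathcal C(b',z)$ and $\mathcal C(b'',z)$, and equals $z$ for a single round. If there is no challenger, omit the outer combination. If $J$ is replaced during $b$, then $P_{J,b}$ predicts zero from then on.

### 3.5. Choosing the resident kernels

Set

$$\gamma=\frac1{120},\quad \epsilon=\frac{\gamma^2}{6\Lambda},\quad \rho=\frac{5\Lambda^2R_0}{\gamma},\quad V=\frac{6\rho\Lambda}{\epsilon^2},\quad \eta=\frac{\Lambda}{\gamma V}.$$

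Besides the champion's slot there are $m$ teams of $q$ slots, so at most $M$ kernels are resident.

> **Algorithm 1: OMKL-RS**
>
> **Initialize:** $w_n=1$ for all $n$. Repeat the following phase until round $T$.
>
> 1. Draw the champion $I$ with probability proportional to $w_I$. Set $\hat G_n=\hat H_n=0$ for all $n$, and draw $J$ uniformly.
> 2. At the start of each block $B$ of length $L_k$, team $k$ decides whether to *scout*. Teams $k<m$ always scout. Team $m$ scouts with probability $\gamma$, and otherwise holds the current $J$ as challenger.
> 3. A scouting team draws $\ell\in\mathcal J_k$ uniformly. For each block $b\subseteq B$ of length $\ell$, it holds an independent uniform set $Q_b$ of $q$ kernels.
> 4. At the end of $B$, a scouting team adds $\frac{N}{q\pi_k}\sum_b\mathbf 1\{n\in Q_b\}g_{I,n}(b)$ to $\hat G_n$. It adds the same expression with $g_{n,I}$ to $\hat H_n$. Here $\pi_k=1/|\mathcal J_k|$ for $k<m$, and $\pi_m=\gamma/|\mathcal J_m|$.
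> 5. On each block $B$ of length $L$, predict with $\mathcal C(B,0)$.
> 6. After round $t$, let $\omega_n(t)=e^{\eta\hat G_n(t)}$ and $\Omega_t=\sum_n\omega_n(t)$. Keep $J$ with probability $\Omega_{t-1}/\Omega_t$. Otherwise redraw it with probabilities proportional to $\omega_n(t)-\omega_n(t-1)$.
> 7. The phase is *complete* once $\max_n\hat G_n\ge V$. Then *flag* each $n$ with $\hat G_n\ge V/2$ and $\hat H_n\le V/4$. Multiply flagged weights $w_n$ by $3/2$ and all others by $1/2$.

## 4. Regret Analysis

The first result says that a complete phase costs little against any kernel, and earns a surplus against unflagged kernels.

**Lemma 1.** *Assume (a1)–(a3) and $2\le M\le N$. Condition on the past and on the champion $I$ of a phase, and let $t_0$ be the length of the phase. There are a random variable $X\ge0$ and an event, called good, of probability at least $1-5T^{-18}$, with the following properties.*

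*(i) On the good event, $X\le5\Lambda V/\gamma$, and the regret of the phase against any $f\in\mathcal F_n$ is at most*

$$(1+2\gamma)V-\tfrac V4\mathbf 1\{\text{complete, } n\text{ not flagged}\}-X+4\Lambda t_0/\sqrt L .$$

*(ii) $\mathbb E[X\mathbf 1\{\text{good}\}]\ge(1-5\gamma)V\Pr(\text{good and complete})-1/T$.*

*(iii) On the good event, every flagged kernel beats $I$. Here "beats" is an asymmetric relation determined by the data and the start of the phase.*

**Theorem 2.** *Under (a1)–(a3), for $2\le M\le N\le T$, OMKL-RS satisfies, with probability at least $1-T^{-4}$,*

$$\mathrm{Reg}\le C\log^8T\,\Big(\sqrt{NT/M}+T^{\beta_M}\Big).$$

**Theorem 3.** *Let $1\le M<N\le T$. Then $\mathcal R(N,M,T)\ge c\sqrt{NT/M}$, and this holds even if returning kernels keep access to their earlier runs. If also $T\ge N^{2^M-1}$, then*

$$\mathcal R(N,M,T)\ \ge\ \frac{c\,(T\sqrt N)^{\beta_{M+1}}}{\log^3T}\ =\ \frac{c\sqrt{NT}}{\log^3T}\Big(\frac{T}{N^{2^M-1}}\Big)^{1/(2^{M+2}-2)} .$$

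*Both bounds hold for the absolute loss and the kernels $\kappa_n(x,x')=(1-|x^{(n)}-x'^{(n)}|)_+$ on $\mathbb R^N$.*

**Corollary 4.** *Under (a1)–(a3), let $M<N\le T$.*

*(i) If $M\ge2$ and $T\le N^{2^M-1}$, then $\mathcal R(N,M,T)=\tilde\Theta(\sqrt{NT/M})$.*

*(ii) Fix $M\ge1$ and $a\in(0,1)$, and let $N=\lceil T^a\rceil$. Then $\mathcal R(N,M,T)=\tilde O(\sqrt{NT})$ if and only if $M\ge\log_2(1+1/a)$.*

*(iii) For every $M\ge1$, OMKL-RS with $M+1$ slots has regret $\tilde O(\mathcal R(N,M,T))$ with probability at least $1-T^{-4}$.*

*Proof.* We have $T^{\beta_M}\le\sqrt{NT}$ exactly when $T\le N^{2^M-1}$. Also $T^{\beta_M}\le2\sqrt T$ when $M>\log_2T$. So $T^{\beta_M}=\tilde O(\sqrt{NT/M})$ up to the threshold, and Theorems 2 and 3 give (i) and (ii). Part (iii) follows from the same comparison up to the threshold, and from $(T\sqrt N)^{\beta_{M+1}}\ge T^{\beta_{M+1}}$ beyond it. ∎

| Slots $M$ | Threshold | Exponent of $T$ in $\mathcal R$ for fixed $N>M$ |
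|---|---|---|
| 2 | $T=N^3$ | between $4/7$ and $2/3$ |
| 3 | $T=N^7$ | between $8/15$ and $4/7$ |
| 4 | $T=N^{15}$ | between $16/31$ and $8/15$ |

## 5. Conclusion

Up to logarithmic factors, deleting pruned kernels is free precisely up to the horizon $N^{2^M-1}$. The exact rate beyond that horizon remains open. The second bound of Theorem 3 uses the small failure probability, and we do not prove it for expected regret. It also concerns the information model of Section 2. It is not a bound on bits of memory, and it does not cover learners that carry raw inputs or feature sketches across deletions.

## A. Proof of Lemma 1

We use three auxiliary lemmas. Write $\mathcal L_b(f)=\sum_{t\in b}\mathcal L_t(f(x_t))$.

**Lemma 5.** *For all kernels $i,n$ and blocks $B$:*

*(i) $u_n(B)\le\mathcal L_B(f)+\sqrt{|B|}$ for every $f\in\mathcal F_n$.*

*(ii) For disjoint blocks $h_1,\dots,h_j\subsetneq B$, the loss of $P_{n,B}$ on the remaining rounds of $B$ is at most $u_n(B)-\sum_l\big(u_n(h_l)-\sqrt{|h_l|}\big)$.*

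*(iii) $|a_n(B)|\le\tau(B)$ and $0\le g_{i,n}(B)\le3\tau(B)$.*

*Proof.* For (i), use induction on $|B|$, and put $\alpha=|B|^{-1/2}$. Let $f^-$ and $f^+$ be the iterates before and after a block $b\subseteq B$. We claim

$$v(b)-\mathcal L_b(f)\le\frac{\|f^--f\|^2-\|f^+-f\|^2}{2\alpha}+\frac{\alpha|b|}2 .$$

For one round, this is the usual gradient descent inequality. Without a rollback at $b$, it follows by adding the inequalities for the children. With a rollback, $f^+=f^-$, and the left side is nonpositive by the induction hypothesis. Taking $b=B$ proves (i).

By construction, $v(b)\ge v(b')+v(b'')$. Also $v(h)\ge u_n(h)-\sqrt{|h|}$; for a single round this holds because $u_n(h)=0$ and losses are at least $-1$. Partitioning $B$ into the $h_l$ and single rounds gives (ii).

For a single round, $a_n(B)=\tau(B)$. Otherwise $a_n(B)\le0$, and (ii) applied to the two children gives

$$u_n(B)\ge A_n(B')+A_n(B'')-\sqrt2(\Lambda+1)\sqrt{|B|}.$$

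Hence $a_n(B)\ge-\tau(B)$. Finally $|e(B)|\le(2+2\sqrt2)\tau(B)$, which bounds $g_{i,n}$. ∎

Let $g_n^t$ be the sum of $g_{I,n}(b)$ over blocks ending at time $t$. Summing over scales gives $g_n^t\le11\tau_*$. Let $G_n(t)=\sum_{s\le t}g^s_n$, and define $H_n(t)$ in the same way from $g_{n,I}$.

Let $J_t$ be the value of $J$ in round $t$, and let $Z$ count its changes during rounds $1,\dots,t_0$. Define

$$X=\sum_{t\le t_0}\mathbf 1\{\text{team } m\text{ is not scouting at }t\}\,g^t_{J_t}.$$

Call the maximal blocks contained in $(0,t_0]$ the *roots*.

**Lemma 6.** *The loss of OMKL-RS in the phase is at most $\sum_{\text{roots }r}A_I(r)-X+11\tau_*Z+1$.*

*Proof.* **Step 1: selections.** Consider $\mathrm{Safe}(z,z')$ on a block $b$. Put $\alpha=1/(4\sqrt{|b|})$ and $\delta_t=\mathcal L_t(z_t)-\mathcal L_t(z_t')$. By convexity, its loss in round $t$ is at most $\mathcal L_t(z_t)-\delta_t\nu_t/(1+\nu_t)$. Moreover,

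$$\ln\frac{1+\nu_{t+1}}{1+\nu_t}\le\frac{\alpha\delta_t\nu_t}{1+\nu_t},\qquad \ln\frac{\nu_{t+1}}{\nu_t}\ge\alpha\delta_t-4\alpha^2 .$$

Summing shows that, on every prefix of $b$, its loss exceeds that of $z$ by at most $T^{-2}$. It exceeds that of $z'$ by at most $\tau(b)+T^{-2}$.

A *selection* is a family of learners $P_{n,b}$ on distinct blocks inside the phase, with $n$ champion or challenger throughout $b$. In each round it follows the selected learner with the shortest block containing that round, and predicts zero if there is none. Its *cost* is its loss plus $\tau(b)$ for every selected block.

Apply the two bounds above recursively to $\mathcal C(b,z)$. The algorithm's loss is then at most the cost of any selection plus $2T^{-2}$ per block started. These extra terms total at most 1.

**Step 2: labellings.** Label each block $b$ inside the phase by a kernel $\sigma(b)$ that is champion or challenger throughout $b$. Call $b$ a *head* if it is a root or its label differs from its parent's. We claim that some selection has cost at most

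$$\sum_ba_{\sigma(b)}(b)+\sum_{\text{non-root heads }h}2\tau(h). \tag{3}$$

Fix a head $r$ with label $n$, and let $h_1,\dots,h_j$ be the maximal heads strictly inside it. The blocks in $r$ that lie in no $h_l$ contribute $A_n(r)-\sum_lA_n(h_l)$ to the first sum in (3).

Unfolding the definition of $A_n$ gives a partition $\Pi$ of $r$ with $A_n(r)=\sum_{b\in\Pi}(u_n(b)+\tau(b))$. Each $h_l$ either is a union of members of $\Pi$ whose terms add to $A_n(h_l)$, or lies strictly inside one member. Select $P_{n,b}$ for every $b\in\Pi$ contained in no $h_l$.

We have $u_n(h)-\sqrt{|h|}\ge A_n(h)-2\tau(h)$. So by Lemma 5(ii), the losses of these learners outside the $h_l$, together with their penalties, total at most

$$A_n(r)-\sum_lA_n(h_l)+\sum_l2\tau(h_l).$$

The rounds inside the $h_l$ are served by the learners selected for deeper heads. Summing over heads proves the claim.

**Step 3: two labels.** Label the subtree of $b$ by $\{i,n\}$, given that its parent has label $i$, and charge $2\tau$ for each change of label. We show by induction that the minimum total of the $a$-values and charges is $A_i(b)-G_{i,n}(b)$.

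Keeping label $i$ at $b$ costs $A_i(b)-G_{i,n}(b')-G_{i,n}(b'')$. Changing it costs $2\tau(b)+A_n(b)-G_{n,i}(b')-G_{n,i}(b'')$. By (2) for the children, the first cost exceeds the second by $e(b)-2\tau(b)$. This proves the formula.

Now use this optimal labelling with $\{I,J\}$ on each maximal block inside the phase that has a constant challenger $J$. Label everything else $I$. This saves every term of $X$ except those from blocks during which $J$ changes. Each change affects at most one block per scale, and these blocks contribute at most $11\tau_*$. ∎

**Lemma 7.** *Continue the scouting of the phase hypothetically until the horizon. With probability at least $1-4T^{-18}$, for all $n$ and $t$,*

$$|\hat G_n(t)-G_n(t)|\le\epsilon(G_n(t)+V),\qquad|\hat H_n(t)-H_n(t)|\le\epsilon(H_n(t)+V). \tag{4}$$

*Proof.* For a random variable $Y\in[0,\rho]$ and $|\lambda|\rho\le1$, the inequality $e^x\le1+x+x^2$ gives

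$$\mathbb Ee^{\lambda Y}\le\exp\big((\lambda+\lambda^2\rho)\mathbb EY\big). \tag{5}$$

Consider the amount $Y$ that team $k$ adds to $\hat G_n$ for one block of length $L_k$. Given the team's choice of whether and at which scale to scout, $Y$ is a sum of independent terms. By (1), Lemma 5(iii) and $\pi_k\ge\gamma/\Lambda$, each term is at most $\rho$, and so is the conditional mean of $Y$.

Applying (5) first to the terms and then to the conditional mean gives

$$\mathbb Ee^{\lambda Y}\le\exp\big((\lambda+5\lambda^2\rho)\mathbb EY\big)\qquad\text{for }|\lambda|\le1/(2\rho).$$

Different additions are independent. Taking $\lambda=\pm\epsilon/(5\rho)$, we get with probability at least $1-2e^{-\Lambda}$ that

$$|\hat G_n(t)-\mathbb E\hat G_n(t)|\le\epsilon\,\mathbb E\hat G_n(t)+5\rho\Lambda/\epsilon .$$

Each addition is unbiased. By (1), the terms of $G_n(t)$ still awaiting an addition total at most $3\sqrt2\Lambda^2\chi\le\rho$. Since $6\rho\Lambda/\epsilon=\epsilon V$, this gives the first inequality in (4). The proof for $\hat H_n$ is identical, and a union bound finishes the argument. ∎

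We now prove Lemma 1. Given all scouting randomness, step 6 makes $J_t$ have distribution $\hat p_t(n)\propto e^{\eta\hat G_n(t-1)}$. The redraws are independent events. Their probabilities before time $t_0$ sum to at most $\ln(\Omega_{t_0-1}/\Omega_0)\le\eta V=\Lambda/\gamma$. Hence $Z\le2\Lambda/\gamma$ except with probability $e^{-\Lambda}$. Call the phase *good* if this bound and (4) hold.

**Part (i).** By (4) and the stopping rule, $G_n(t)\le(1+3\epsilon)V$ for $t<t_0$. Since $11\tau_*\le\epsilon V$, we get $G_n(t_0)\le(1+4\epsilon)V$. Therefore $X\le2V(Z+1)\le5\Lambda V/\gamma$.

By (2) and Lemma 5(i), every root satisfies

$$A_I(r)\le\mathcal L_r(f)+G_{I,n}(r)-G_{n,I}(r)+4\tau(r).$$

Also $\sum_r\tau(r)\le\Lambda t_0/\sqrt L+3\tau_*$ and $11\tau_*Z+12\tau_*+1\le\gamma V$. So Lemma 6 bounds the regret of the phase by

$$G_n(t_0)-H_n(t_0)-X+\gamma V+4\Lambda t_0/\sqrt L .$$

The difference $G_n(t_0)-H_n(t_0)$ is always at most $(1+\gamma)V$. If the phase is complete and $n$ is not flagged, (4) gives either $G_n(t_0)\le(\frac12+2\epsilon)V$ or $H_n(t_0)\ge(\frac14-2\epsilon)V$. In both cases the difference is at most $(\frac34+\gamma)V$.

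**Part (ii).** Let $p_t(n)\propto e^{\eta G_n(t-1)}$. On a good phase and for $t\le t_0$, (4) gives

$$\hat p_t(n)\ge e^{-6\eta\epsilon V}p_t(n)\ge(1-\gamma)p_t(n).$$

Since $0\le\eta g_n^t\le\gamma$, the exponential weights argument gives

$$(1+\gamma)\sum_{t\le t_0}\langle p_t,g^t\rangle\ge\max_nG_n(t_0)-\frac{\ln N}\eta .$$

On a good complete phase, the right side is at least $(1-2\epsilon-\gamma)V$. Hence $\sum_{t\le t_0}\langle\hat p_t,g^t\rangle\ge(1-4\gamma)V$.

Team $m$ reports only at the end of its block. Its decision for the block containing $t$ is therefore independent of $\hat p_t$ and of the event $\{t\le t_0\}$. It follows that

$$\mathbb EX=(1-\gamma)\,\mathbb E\sum_{t\le t_0}\langle\hat p_t,g^t\rangle\ge(1-5\gamma)V\Pr(\text{good and complete}).$$

Since $X\le11\tau_*T$, phases that are not good contribute at most $1/T$ to $\mathbb EX$.

**Part (iii).** Say that $n$ *beats* $i$ if, at some time, the cumulative sum of $g_{i,n}$ is above $3V/8$ while that of $g_{n,i}$ is below $3V/8$. Both sums are nondecreasing, so this relation is asymmetric. By (4), every flagged kernel beats $I$. ∎

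## B. Proof of Theorem 2

There are at most $T$ phases, so all are good except with probability $5T^{-17}$. Let $P$ be the number of complete phases.

First consider the weights. If $I$ and $n$ are drawn independently with probabilities proportional to $w$, then $n$ beats $I$ with probability at most $1/2$. By Lemma 1(iii),

$$\Big(\sum_nw_n\Big)\mathbf 1\{\text{all phases so far are good}\}$$

is a supermartingale across phases. Except with probability $e^{-\Lambda}$, its final value is at most $Ne^\Lambda\le e^{2\Lambda}$. If $n$ is unflagged in $U_n$ complete phases, this gives $(3/2)^{P-U_n}2^{-U_n}\le e^{2\Lambda}$. Therefore

$$U_n\ge(P-5\Lambda)/3\qquad\text{for every }n. \tag{6}$$

Next consider the variables $X$. Let $Y_j\in[0,y]$ be adapted, with conditional means $\mu_j$. Applying (5) conditionally with $\lambda=\pm\gamma/y$ shows that

$$\Big|\sum_jY_j-\sum_j\mu_j\Big|\le\gamma\sum_j\mu_j+y\Lambda/\gamma$$

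except with probability $2e^{-\Lambda}$. Use this for $X\mathbf 1\{\text{good}\}$ and for $\mathbf 1\{\text{good and complete}\}$. By Lemma 1(ii),

$$\sum_{\text{phases}}X\ge(1-7\gamma)VP-CV\Lambda^2. \tag{7}$$

At most one phase is incomplete. Summing Lemma 1(i) and inserting (6) and (7) yields

$$\mathrm{Reg}\le\Big(9\gamma-\frac1{12}\Big)VP+CV\Lambda^2+\frac{4\Lambda T}{\sqrt L}\le C\Lambda^7R_0 .$$

Here we used $9\gamma<1/12$, $V\le C\Lambda^5R_0$ and (1). The failure probabilities sum to less than $T^{-4}$. Finally, $\chi\le2T^{\beta_M}$ and $q\ge M/(4\lceil\log_2\log_2T\rceil)$, which gives the stated bound. ∎

## C. Proof of Theorem 3

Inputs have integer coordinates, called *tags*. Kernel $n$ then reports only whether two inputs have the same $n$-th tag. A function taking values $c_j$ on finitely many tags, and zero on the others, is realized with squared norm $\sum_jc_j^2$.

The loss is $|\hat y_t-y_t|$, where $y_t=\varepsilon_t\xi_t$. The $\xi_t$ are independent uniform signs and $0\le\varepsilon_t\le1/2$. Define the *gain* of a prediction as $\varepsilon_t-|\hat y_t-y_t|$. It lies in $[-1,\varepsilon_t]$, and its mean is nonpositive if the prediction is independent of $\xi_t$.

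Fix a learner with $\Pr(\mathrm{Reg}>R)\le T^{-4}$ on every sequence. The same guarantee holds for randomly drawn sequences, and $\mathbb E\,\mathrm{Reg}\le R+1$.

### C.1. The cost of limited evaluation

This is the argument of Seldin et al. (2014), adapted to kernels. Let $\varepsilon_t=1/2$, and suppose $M\le N/2$. All tags are independent uniform signs, except that the tag of a uniformly chosen kernel $i$ equals $\xi_t$ with probability $(1+\theta)/2$. Take $\theta=\frac14\sqrt{N/(MT)}$, and reveal to the learner the tags of all resident kernels.

Predicting half of tag $i$ gains $\theta/2$ per round in expectation. The learner gains at most $\frac\theta2\mathbf 1\{i\in S_t\}$. The divergence of the instance with $\theta=0$ from this one is at most $\theta^2$ times the expected number of rounds on which $i$ is resident when $\theta=0$.

By Pinsker's inequality, averaged over $i$, kernel $i$ is resident on an expected fraction at most

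$$M/N+\theta\sqrt{MT/(2N)}<0.7$$

of the rounds. So the expected regret is at least $c\sqrt{NT/M}$.

If $M>N/2$, use a constant input. The better of the predictions $\pm1/2$ gains $c\sqrt T$ in expectation, while the learner's expected gain is nonpositive. This proves the first bound, and in particular $R\ge c\sqrt T$.

### C.2. An instance with several time scales

Assume $T\ge N^{2^M-1}$, so that $M\le\Lambda$. Put

$$s=2^{-M},\qquad F=(T\sqrt N)^{1/(2-s)},\qquad\Gamma=2000(R+\Lambda\sqrt T).$$

Since $\Gamma\le C\Lambda R$, it suffices to contradict $\Gamma\le c_0F/(M\Lambda)$ for a small absolute constant $c_0$. Assume this inequality, and define

$$\Delta_0=1,\qquad\Delta_{k+1}=M\lceil6\Gamma\sqrt{\Delta_k}\rceil,\qquad\Delta=\Delta_{M-1}.$$

Then $\Delta\le(7M\Gamma)^{2-4s}\le F^{2-4s}\le T/N$. The last inequality is equivalent to $T\ge N^{2^M-1}$.

Divide time into $K=\lfloor T/\Delta\rfloor\ge N$ *cells* of length $\Delta$, and give leftover rounds label zero. Round $t$ has *type* $t\bmod M$. Rounds of type $k\le M-2$ have $\varepsilon_t=1/(2\sqrt{\Delta_k})$. Rounds of type $M-1$ are *main* rounds and have $\varepsilon_t=1/(2\sqrt{3\Delta})$.

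The main rounds of one cell offer a total gain of $U=\sqrt\Delta/(2\sqrt3M)$. Set $\theta=\Gamma/(UK)$. We have

$$UK^{2/3}N^{1/3}\ge\frac{c\,T^{2/3}N^{1/3}}{M\Delta^{1/6}}\ge\frac{cF}{M}.$$

For small enough $c_0$, it follows that

$$\theta\le(N/K)^{1/3}/(10\Lambda)\le1. \tag{8}$$

Let $h=\lceil\log_2K\rceil+1$. Attach an independent standard Gaussian to each dyadic interval of cells of length $1,2,\dots,2^{h-1}$. Let $W_j$ be the sum of those covering cell $j$, divided by $\sqrt{h\Lambda}$. Under instance $\mathbb P_i$, put

$$Y_{j,n}=W_j+\zeta_{j,n}+\theta\mathbf 1\{n=i\},\qquad O_{j,n}=\mathbf 1\{Y_{j,n}>0\},$$

where the $\zeta_{j,n}$ are independent standard Gaussians. Instance $\mathbb P_0$ has no shift.

On a main round $t$ of cell $j$ with $O_{j,n}=1$, kernel $n$ receives a tag encoding $(t\bmod3\Delta,\ \xi_t)$. All other tags are used only once. A function of squared norm at most $1/2$ maps the reusable tags to their labels and the other tags to zero. This comparator for kernel $n$ gains $UO_{j,n}$ in cell $j$.

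A kernel *owns* a cell if it is resident throughout it. A cell is *double* if it has two owners. The *incumbent* $I_j$ is the kernel that owns both cells $j-2$ and $j-1$. Ties are broken by index, and if there is no such kernel we write $I_j=\emptyset$ and $O_{j,\emptyset}=0$.

Equal tags are at least $3\Delta$ rounds apart. So, up to and including the first double cell, the learner's observations before predicting can depend on $\xi_t$ only on main rounds with $O_{j,I_j}=1$. Also, given $W$, the incumbent $I_j$ is independent of $\zeta_{j,\cdot}$.

### C.3. Double cells are unlikely

**Lemma 8.** *Under each $\mathbb P_i$, $1\le i\le N$, a double cell occurs with probability at most $2/T$.*

*Proof.* For $M=1$ there is nothing to prove. Otherwise we first bound the learner's gain.

On rounds where the observations do not depend on $\xi_t$, the gains have nonpositive conditional mean. Given $W$ and the earlier cells, $U(O_{j,I_j}-O_{j,n})$ has conditional mean at most $U\theta$. Apply the maximal Azuma inequality to both sums, using $U^2K\le T$ and $U\theta K=\Gamma$. Outside an event of probability $(N+1)e^{-\Lambda}$, the following holds for all $n$ and all $j$ with no earlier double cell:

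$$\text{learner's gain through cell }j\ \le\ U\sum_{l\le j}O_{l,n}+\Gamma+\Lambda\sqrt T. \tag{9}$$

Fix $k\le M-2$, a kernel $n$, and a window of $\Delta_{k+1}$ consecutive rounds inside a cell $j$. Let $\mathcal E$ be the event that no earlier cell is double and that $n$ is not resident on any $\Delta_k$ consecutive rounds of the window.

Modify the instance in two ways. On type-$k$ rounds of the window, give kernel $n$ new tags encoding $(t\bmod\Delta_k,\ \xi_t)$. After cell $j$, use label zero and single-use tags. Adding a function of squared norm at most $1/2$ to the comparator for kernel $n$ earns it an extra gain of at least $3\Gamma$.

On $\mathcal E$, the learner sees no match among the new tags, so it behaves identically through cell $j$. It cannot gain afterwards. If (9) also holds, its regret is at least $2\Gamma-\Lambda\sqrt T>R$. Thus $\mathcal E$ and (9) hold together with probability at most $T^{-4}$. There are at most $MNT\le T^3$ such events $\mathcal E$.

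Suppose none of them occurs, and take the first double cell. Its length is $\Delta_{M-1}$ and two kernels own it. A third kernel must be resident on $\Delta_{M-2}$ consecutive rounds inside it. A fourth must be resident on $\Delta_{M-3}$ consecutive rounds inside those, and so on. Since $N>M$, we reach a round with $M+1$ resident kernels, which is impossible. ∎

Modify the learner so that, just before it would complete a double cell, it deletes all kernels and predicts zero forever. The new learner never has a double cell. By Lemma 8, its expected regret under each $\mathbb P_i$, $i\ge1$, is at most $R+2$.

### C.4. One long run at a time is not enough

Call a run *long* once it exceeds $3\Delta$ rounds, counting only rounds within the $K$ cells. Let $r_i$ count the long runs of kernel $i$, and let $r=\sum_ir_i$. Every long run owns at least two cells, and the second of them has no incumbent. Thus at least $r$ cells have no incumbent. Put $K_i=|\{j:I_j\ne i\}|$.

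Let $\Phi$ be the standard normal distribution function. Given $W$, the comparator for kernel $i$ has expected gain $U\Phi(W_j+\theta)$ in cell $j$. The learner's expected gain there is at most that of its incumbent.

Except with probability $2T^{-9}$, all $|W_j|\le1$. In that case $\Phi(W_j+\theta)\ge0.15$ and $\Phi(W_j+\theta)-\Phi(W_j)\ge\theta/20$. Hence

$$R+2\ \ge\ \mathbb E_i\mathrm{Reg}\ \ge\ \frac U{20}\,\mathbb E_i[r+\theta K_i]-1 .$$

By the choice of $\Gamma$, this gives $\mathbb E_i[r+\theta K_i]\le\theta K/100$. Define $\mathcal E_i=\{r<\theta K,\ K_i<K/2\}$. Markov's inequality yields

$$\mathbb P_i(\mathcal E_i)\ge0.98\qquad\text{for every }1\le i\le N. \tag{10}$$

We show that the learner lacks the information needed for (10). Consider a transcript that contains its internal randomness, all signs $\xi_t$, and $Y_{j,n}$ for every cell $j$ met by a long run of $n$. These values are revealed when the run becomes long, and subsequently as it enters new cells. Stop the transcript just before $r$ would reach $\theta K$. It determines the learner's behavior up to that point, and it determines each $\mathcal E_i$.

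The transcript consists of adaptive queries to a Gaussian vector. Let $Q$ be the set queried, $\Sigma$ the covariance, and $\mu$ the mean under $\mathbb P_i$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\tfrac12\,\mathbb E_0\big[\mu_Q^\top\Sigma_Q^{-1}\mu_Q\big].$$

Indeed, for any fixed order of queries, the squared conditional mean shifts divided by the conditional variances sum to this quadratic form. The form also equals the least squared norm of a shift of the underlying standard Gaussians that produces $\mu_Q$. We exhibit such a shift in two parts.

1. Raise $W_j$ by $\theta$ on the cells queried for kernel $i$. These form at most $r_i$ intervals, and hence at most $2hr_i$ disjoint dyadic intervals. The squared norm is at most $2h^2\Lambda\theta^2r_i$.
2. On these cells, lower $\zeta_{j,n}$ by $\theta$ for each queried pair with $n\ne i$. A kernel queried at $j$ owns one of the cells $j-1,j,j+1$, so at most two other kernels are queried at $j$. Moreover, this can happen only in the first two or last two cells met by a long run of $i$. The squared norm is at most $8\theta^2r_i$.

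Therefore $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\Lambda^3\theta^2\,\mathbb E_0r_i$, where $\sum_ir_i<\theta K$ in the stopped transcript. The events $\mathcal E_i$ are disjoint. Pinsker's inequality, concavity and (8) now give

$$\frac1N\sum_i\mathbb P_i(\mathcal E_i)\le\frac1N+\sqrt{\frac{\Lambda^3\theta^3K}{2N}}\le\frac12+0.03 .$$

This contradicts (10) and proves Theorem 3. ∎

## D. Relationship with OMKL-GF and Raker

Suppose each kernel is given by $D$ explicit features, such as random Fourier features. Raker evaluates and stores all $N$ models. OMKL-GF evaluates a subset but still stores $\Theta(ND)$ parameters.

In OMKL-RS, a resident kernel has $O(\log T)$ active block learners, each with $O(\log T)$ saved iterates. An absent kernel needs only its weight and $O(\log T)$ counters. Apart from the read-only description of the feature maps, the algorithm therefore stores $O(MD\log^2T+N\log T)$ real numbers. Theorem 2 applies directly to the kernels defined by these features. Comparing with the exact kernels adds the usual random-feature approximation error (Shen et al., 2019).
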